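# Exactly Stationary Scores from an Estimated Stability Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability space of a multivariate time series is estimated so that its scores can be passed to methods built for stationary data. An estimated basis, however, almost surely misses the space, and the error distorts those methods even asymptotically. We show that the distortion can be removed for all methods at once. We construct weights, updated from past data, whose scores converge in total variation, over the entire infinite future, to the law of the true stationary scores. The procedure is given neither the dimension of the space, nor the cause of non-stationarity, nor the law of the stationary part, which may be any smooth, mixing, sign-symmetric Markov process of finite order. The latent trends may combine unit roots of any order, fractional integration, deterministic trends and breaks. A second theorem allows feedback, in vector autoregressions with unit roots of any order. We also prove that principal components fail to have this property under non-Gaussian noise, and that no procedure can have it if the symmetry assumption is dropped.

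## 1. Introduction

Series in economics, climatology and epidemiology often trend, whereas most tools for forecasting, testing and changepoint detection are calibrated for stationary data. Vásquez Martínez et al. (2025) connect the two through the *stability space* $\mathcal H^S$ of a series $X_n\in\mathbb R^m$, the set of vectors $v$ for which $v'X_n$ is stationary. They estimate a basis $\hat\beta$ by principal components (PCA) or partial least squares, and propose to use the scores $\hat\beta'X_n$ as inputs to other methods. They leave two questions open. One is to formalise the approach when the cause of non-stationarity is unspecified. The other is to control the risk that a score which the next method treats as stationary is not so.

Consistency does not answer the second question. If $\hat\beta$ is frozen, its small error multiplies a growing trend and the score eventually diverges. Within the estimation sample, the error changes the limit laws of stationarity and stability statistics. The usual remedy is a new limit law for each statistic and each configuration of trends (Shin, 1994; Harris, 1997), or a simulated one (Seo and Nam, 2026). This requires knowing both the trends and the subsequent method. Estimators that tolerate unknown and mixed orders, such as that of Zhang et al. (2019), come with rates of convergence but do not remove the distortion.

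We prove that the scores themselves can be repaired. There are weights $\hat\beta_{n-1}$, computed from the past, such that $\hat\beta_{n-1}'X_n$ can be coupled to *coincide*, after a finite random time, with a process that has the law of the true scores. Every test, interval or monitoring scheme then behaves as if the stability space were known. The target law is dependent and nonparametric, and the trends are never observed.

The closest earlier result is that of Brown et al. (1975): standardised recursive residuals are exactly independent in a regression with fixed regressors and independent Gaussian errors. Beyond that case, the published results we know concern particular functionals, such as partial sums (Sen, 1982; Grønneberg and Holcblat, 2019) or empirical processes (Khmaladze, 1981), or remove nuisance parameters by randomisation within a parametric family (Durbin, 1961).

Our proof compares plug-in and Bayesian predictive densities, an idea found in Dawid (1984) and Phillips and Ploberger (1996), using a recursion of Lai and Wei (1982). The estimator follows the adaptive approach of Bickel (1982) and Schick (1987), which Jeganathan (1995) and Hodgson (1998) brought to cointegrating regressions with linear error dynamics.

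Section 2 sets out the assumptions and Section 3 states the main theorems. Section 4 constructs the scores. Section 5 gives examples and two negative results, and Section 6 discusses the scope. All proofs are in the Appendix.

## 2. Stationary and non-stationary parts

We write $\Delta$ for the difference operator. Series indexed by $n\ge1$ are set to zero for $n\le0$.

**Assumption 1.** The series $\{W_n,n\in\mathbb Z\}$ in $\mathbb R^q$ is strictly stationary, square integrable and geometrically $\beta$-mixing. In addition:

1. It is Markov of some finite order $p\ge 1$, with transition density $\exp\{-\ell(w_0,\dots,w_p)\}$, where $w_0$ is the current value and $\ell\in C^3$.
2. For some $c>0$, with $\mathbf W_n=(W_n,\dots,W_{n-p})$, the variable
$$M_n=\max_{1\le j\le3}\ \sup_{|a|\le c}\|\nabla^j\ell(\mathbf W_n+a)\|$$
satisfies $\mathbb E\exp(M_n^c)<\infty$.
3. The processes $W$ and $-W$ have the same law.

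We denote the law of $(W_1,W_2,\dots)$ by $P$. The dynamics need not be linear, and neither $p$ nor $\ell$ is known.

**Assumption 2.** The observations are $X_n=\Lambda_SW_n+\Lambda_NF_n$, where $[\Lambda_S,\Lambda_N]$ is an invertible $m\times m$ matrix and $W$ satisfies Assumption 1 with $q=r$. The series $F$ is independent of $W$. Almost surely, there are $d\ge1$ and $\eta>0$ such that, for large $n$,
$$\sum_{s\le n}|\Delta^dF_s|^2\le n^{1+o(1)},\qquad \lambda_{\min}\Big(\sum_{s\le n}F_sF_s'\Big)\ge n^{1+\eta}.\tag{1}$$

Condition (1) concerns only the path of $F$. It requires that some difference be of moderate size and that every direction outgrow a stationary series. It implies that $\mathcal H^S=\{v:\Lambda_N'v=0\}$, a space of dimension $r$.

## 3. Faithful scores

**Definition 3.1.** A sequence $\tilde W$ is *faithful* to a stationary series with law $P$ if
$$\varepsilon_n:=d_{\rm TV}\big(\mathrm{Law}(\tilde W_n,\tilde W_{n+1},\dots),\,P\big)\longrightarrow0 .$$

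By the maximal coupling theorem (Goldstein, 1979; Thorisson, 2000, Chapter 4), faithfulness is equivalent to each of the following.

- The law of $\tilde W$ agrees with $P$ on the tail $\sigma$-field.
- On an enlarged probability space there is $W^*\sim P$ with $\tilde W_n=W_n^*$ for all $n$ beyond a finite random time.

A mixing law has a trivial tail. Under Assumption 1 it therefore suffices that $P$-null tail events be null for $\tilde W$. It follows that faithfulness survives a change of almost surely finitely many terms. It also survives an absolutely continuous change in the law of the inputs from which $\tilde W$ is computed.

**Theorem 3.1 (unspecified cause).** *Algorithm 2 below computes a matrix $\hat\beta_n$ from $X_1,\dots,X_n$ and auxiliary random numbers, with no other input. Under Assumption 2 there is a non-random basis $\beta$ of $\mathcal H^S$ such that:*

1. *almost surely, $\hat\beta_n$ eventually has $r$ columns and converges to $\beta$;*
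2. *almost surely, $\sum_{s\le n}|\hat\beta_{s-1}'X_s-\beta'X_s|^2$, taken over the times with $r$ columns, grows at most like a power of $\log n$;*
3. *the scores $\hat\beta_{n-1}'X_n$ are faithful to $\beta'X$, both unconditionally and given $F$.*

The next theorem lets the trends and the stationary part share their shocks and influence each other. Here $\mathsf B$ is the lag operator. As usual with zero initial values, a combination is called stationary when its transfer function has no pole at $1$.

**Theorem 3.2 (feedback and mixed orders).** *Let $\Pi(\mathsf B)X_n=\epsilon_n$ for $n\ge1$, where $\Pi$ is a matrix polynomial with $\Pi(0)=I$ and $\det\Pi(z)\ne0$ for $|z|\le1$, $z\ne1$. Let the $\epsilon_n$ be i.i.d. with finite variance and a positive symmetric density, whose logarithm has bounded continuous second and third derivatives.*

*There are integers $d_i\ge0$ and coefficients $\theta_{ijl}$ such that*
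$$W_{i,n}=\Delta^{d_i}X_{i,n}-\sum_j\ \sum_{d_i\le l<d_j}\theta_{ijl}\,\Delta^lX_{j,n},\qquad i=1,\dots,m,\tag{2}$$
*is a stable vector autoregression, and $v'X_n=\sum_{i:d_i=0}v_iW_{i,n}$ for every $v\in\mathcal H^S$. Replace $(d_i)$ and $\theta$ in (2) by the estimates of Section 4.4, which use only $X_1,\dots,X_{n-1}$. The resulting sequence is faithful to the stationary version of $W$.*

For an $\mathsf I(1)$ system, the coordinates with $d_i=0$ are the scores $\hat\beta_{n-1}'X_n$ of an estimated basis of $\mathcal H^S$. At higher orders they also carry weights on differences, as multicointegration requires.

**Remark 1.** Apply any procedure to the scores at times $n,\dots,T$, where $T\le\infty$. The probability of any outcome differs by at most $\varepsilon_n$ from its value for the true scores. The bound is the same for all procedures and horizons, and the burn-in $n$ may diverge arbitrarily slowly.

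**Remark 2.** If $0<r<m$, the proof of Theorem 3.1 shows that, almost surely, no column of $\hat\beta_n$ is a stability relation for any large $n$. It is the movement of the weights that makes the scores stationary.

## 4. Methodology

We write $x_n=\tilde O(y_n)$ if, almost surely, $|x_n|\le y_n\log^An$ eventually for some $A$. We write $x_n=\tilde o(y_n)$ if, almost surely, $|x_n|\le y_n\log^{-A}n$ eventually for every $A$.

### 4.1. Efficiency implies faithfulness

Both theorems are reduced to a system of equations $Z_{i,n}=\theta_i'x_{i,n}+W_{i,n}$, $i\le q$, which we stack as
$$Z_n=G_n\theta+W_n,\qquad\theta\in\mathbb R^K.\tag{3}$$
The series $W$ satisfies Assumption 1. Each regressor vector $x_i$ is observed and satisfies (1) almost surely. There are two designs.

- **Noisy design.** All equations have the regressor $\Xi_n=F_n+\mathsf CW_n+\sigma_n\xi_n$. Here $F$ and $\mathsf C$ are non-random, $\sigma_n=\exp(\log^{1/2}n)$, and the $\xi_n$ are i.i.d. standard Gaussian vectors independent of $W$.
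- **Feedback design.** The vector $x_{i,n}$ is a fixed function of $Z_1,\dots,Z_{n-1}$ and $(Z_{j,n})_{j<i}$. For a given path $W$, changing $\theta$ only multiplies $x_i$ by a constant invertible matrix.

Let $\partial$ be the sum of the gradients with respect to the blocks $w_0,w_1,\dots$, that is, the derivative along a common shift. Put $\psi=\partial\ell$, $\psi_n=\psi(\mathbf W_n)$, $J=\mathbb E\psi_n\psi_n'$, and
$$S_n=\sum_{s\le n}G_s'G_s,\qquad A_n=I+\sum_{s\le n}G_{s-1}'JG_{s-1},\qquad V_n=\sum_{s\le n}G_{s-1}'\psi_s .$$

An estimator $\hat\theta_n$ based on the first $n$ observations gives the scores $\tilde W_n=Z_n-G_n\hat\theta_{n-1}$. We call it *efficient* if, for every $\theta$,
$$S_n^{1/2}\big(\hat\theta_n-\theta-A_n^{-1}V_n\big)=\tilde o(1).\tag{4}$$
We call it *equivariant* if the scores obtained from the same $(W,\xi)$ under any two values of $\theta$ almost surely agree for large $n$.

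**Proposition 4.1.** *In either design, the scores of an efficient equivariant estimator are faithful to $W$, and $\sum_{s\le n}|\tilde W_s-W_s|^2=\tilde O(1)$.*

The proof balances two unbounded quantities: the log-likelihood lost by using estimated weights, and the information gained about $\theta$. For an efficient estimator their difference converges.

### 4.2. Efficient weights when the law is unknown

**Algorithm 1.** For $N\le n<2N$, with $N$ a power of two, set
$$\bar p=\lceil\log\log N\rceil,\quad L=\lceil\log^2N\rceil,\quad b=e^{-\log^{1/4}N},\quad\nu=\lceil e^{\log^{1/2}N}\rceil .$$
Write $\mathbf R_s(\vartheta)=(Z_{s-j}-G_{s-j}\vartheta)_{0\le j\le\bar p}$.

*Step 1.* Compute $\bar\theta_n=\big(\sum_{s\le n}G_{s-L}'G_s\big)^{-1}\sum_{s\le n}G_{s-L}'Z_s$.

*Step 2.* Let $\hat f$ be the density estimate from the points $\pm\mathbf R_s(\bar\theta_\nu)$, $\bar p<s\le\nu$, with the product logistic kernel of bandwidth $b$. Let $\hat f_-=\int\hat f\,dw_0$. With $\tau(x)=b^{-1/2}\tanh(b^{1/2}x)$ applied coordinatewise, put
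$$\hat\psi=\tau\big(\partial\log\hat f_--\partial\log\hat f\big),\qquad\hat J=\int\hat\psi\hat\psi'\hat f .$$

*Step 3.* Return
$$\hat\theta_n=\bar\theta_n+\Big(\sum_{s\le n}G_s'\hat JG_s\Big)^{-1}\sum_{2\nu\le s\le n}G_{s-L}'\,\hat\psi\big(\mathbf R_s(\bar\theta_n)\big).$$

If a matrix is singular or $n$ is too small, the estimate is called undefined and is set to zero.

**Proposition 4.2.** *In either design, Algorithm 1 is efficient and equivariant.*

### 4.3. Latent trends

Call a finite family of series *trending at time $n$* if it is empty, or if its Gram matrix up to time $n$ has smallest eigenvalue above $n\log n$. Under Assumption 2, the trending coordinates of $X$ are contaminated by $W$. We mask this contamination by giving the estimator a copy of the data with extra noise along the estimated trend directions.

**Algorithm 2.** For each non-empty proper subset $\mathcal I\subset\{1,\dots,m\}$, let $Y=X_{\mathcal I^c}$ and run Steps 1 and 2. The vectors $\xi_n$ and matrices $\Upsilon_n$ have independent standard Gaussian entries, and $\check\Theta_0=\Upsilon_0$.

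*Step 1.* Form $\Xi_n=X_{\mathcal I,n}+\sigma_n\xi_n$ and $Z_n=Y_n+\sigma_n\check\Theta_{n-1}\xi_n$. Let $\hat\Theta_n$ be the coefficient matrix from Algorithm 1 for the regression of $Z$ on $\Xi$.

*Step 2.* Let $\bar\Theta_n$ be the Step 1 estimate of Algorithm 1 for the regression of $Y$ on $X_{\mathcal I}$. Set $\check\Theta_n=\hat\Theta_n$ if the latter is defined and within $n^{-1/2}\sigma_n^{-2}$ of $\bar\Theta_n$. Otherwise set $\check\Theta_n=\bar\Theta_n+\Upsilon_n/n$.

*Step 3.* Among the largest sets $\mathcal I$ for which $X_{\mathcal I}$ is trending at time $n$, take the lexicographically first. Define $\hat\beta_n'x=x_{\mathcal I^c}-\check\Theta_nx_{\mathcal I}$. If this set is empty, report all coordinates. If it is the full set, report none.

The artificial noise enters the scores only through the weights.

### 4.4. Vector autoregressions

For a vector $(d_i)\in\{0,\dots,n\}^m$, let $x_i=(\Delta^lX_j:d_i\le l<d_j)$. Call the vector *admissible at time $n$* if, for every $i$, the family $x_i$ is trending and $(x_i,\Delta^{d_i}X_i)$ is not. Take the admissible vector with the smallest sum, breaking ties lexicographically, or zero if there is none. Then apply Algorithm 1 with $Z_i=\Delta^{d_i}X_i$.

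## 5. Examples and limits

### 5.1. Causes of non-stationarity

**Proposition 5.1.** *Let $F_n=\mu_n+\sum_{0\le j<n}\Psi_j\epsilon_{n-j}$, where $\mu_n$ and $\Psi_n$ are non-random and of polynomial growth. Let the $\epsilon_n$ be i.i.d. and symmetric, with finite non-singular covariance. If $\lambda_{\min}(\sum_{j<h}\Psi_j\Psi_j')\ge ch^\alpha$ for some $c,\alpha>0$ and all large $h$, then the second inequality in (1) holds for any $\eta<\alpha/2$.*

For example, take $F_i=\mu_i+\Delta^{-\delta_i}\epsilon_i$ with arbitrary real orders $\delta_i>1/2$. The proposition applies with $\alpha=2\min_i\delta_i-1$. The first inequality in (1) holds for any integer $d\ge\max_i\delta_i$ such that $\Delta^d\mu$ is bounded. Thus $\mu$ may contain polynomial trends and infinitely many bounded breaks in level or slope.

Assumption 1 includes stable vector autoregressions with Gaussian innovations, and with the Student $t_3$ innovations used by Vásquez Martínez et al. (2025). This is checked in the proof of Theorem 3.2.

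### 5.2. Two negative results

Updating PCA recursively is not enough.

**Proposition 5.2.** *In Assumption 2, let $r=1<m$, let $[\Lambda_S,\Lambda_N]=[\beta,\beta_\perp]$ be orthogonal, let $F$ be non-random, and let $W$ be i.i.d. and non-Gaussian. Let $\hat\beta_n$ be a unit eigenvector for the smallest eigenvalue of $\sum_{s\le n}X_sX_s'$, with $\beta'\hat\beta_n\ge0$. Then the scores $\hat\beta_{n-1}'X_n$ have $\varepsilon_n=1$ for every $n$.*

Symmetry cannot be weakened to a zero mean, whatever the procedure.

**Proposition 5.3.** *There is a one-parameter family $\{P_t\}$ of i.i.d. zero-mean laws, satisfying Assumption 1 except for item 3, with the following property. If $X_n=(\theta n+W_n,\ n)'$ with $W\sim P_t$, then no sequence of possibly randomised statistics $\tilde W_n(X_1,\dots,X_n)$ is faithful to $W$ for all $(\theta,t)$.*

## 6. Discussion

The effect of estimating the stability space can be removed once, at the level of the scores, without identifying the cause of non-stationarity. What is needed is to compute each score from past weights, and to estimate those weights efficiently and equivariantly.

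The results have clear limits. The dimension $m$ is arbitrary but fixed. We give no rate for $\varepsilon_n$ and no uniformity over models, and the tuning sequences were chosen for the proofs and have not been tested numerically. Feedback is covered for autoregressions, but not for fractional trends. The theorems describe behaviour under the stated assumptions and make no claim about the power of a subsequent test when they fail.

## Appendix A. Proofs of Theoretical Results

Statements about sequences hold almost surely unless stated otherwise, and finitely many initial terms of a series are ignored. Matrix norms are Frobenius norms, and $\mathcal F_n=\sigma(W_s,\xi_s:s\le n)$. We use three standard facts.

**(F1)** If $\sup_n\mathbb E\exp(|Y_n|^c)<\infty$, then $Y_n$ and $\mathbb E[|Y_n|^2\mid\mathcal G_n]$ are $\tilde O(1)$, for any $\sigma$-fields $\mathcal G_n$. If every moment of $Y_n$ is bounded in $n$, they are at most $n^{o(1)}$. Both follow from Jensen's inequality and the Borel–Cantelli lemma.

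**(F2)** A series of martingale differences converges on the event where its conditional variances are summable.

**(F3)** Suppose that $\mathbb P\big((Y_1,\dots,Y_T)\in E,\ \mathcal L_T\le c\big)\le c\,\mu(E)$ for all $T,E,c$, and that $\sup_T\mathcal L_T<\infty$. Then $\mathrm{Law}(Y)\ll\mu$. Indeed, the bound $\mathbb P(Y\in E)\le c\mu(E)+\mathbb P(\sup_T\mathcal L_T>c)$ extends from cylinders to all measurable sets.

We also need the identities
$$\mathbb E[\nabla\ell(\mathbf W_n)\mid\mathcal F_{n-1}]=0,\qquad\mathbb E\,\partial\psi(\mathbf W_n)=J.\tag{5}$$
They follow by differentiating $\int e^{-\ell}dw_0=1$ twice in the weak sense. This is legitimate because $M_n$ has all moments and the stationary density of $(w_1,\dots,w_p)$, a mixture of positive continuous densities, is locally bounded below.

The matrix $J$ is non-singular. If $a'Ja=0$, then $W+a$ is stationary with the same positive transition density as $W$. Uniqueness of the stationary law forces $a=0$.

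**Lemma A.1.** *Let $\Gamma_s$ be predictable matrices and $\zeta_s$ martingale differences with conditional second moments $v_s$. Put $B_n=I+\sum_{s\le n}\Gamma_s'\Gamma_s$ and $Q_n=|B_n^{-1/2}\sum_{s\le n}\Gamma_s'\zeta_s|^2$. For $x,y>0$,*
$$\mathbb P\Big(\max_{n\le T}Q_n>xy,\ \ \max_{s\le T}v_s\cdot\log\det B_T\le y\Big)\le1/x .$$

**Proof:** We have $\operatorname{tr}\{B_n^{-1}(B_n-B_{n-1})\}\le\log\det B_n-\log\det B_{n-1}$. The conditional mean of $Q_n-Q_{n-1}$ is at most $v_n$ times this difference. Let $C_n$ be the sum of these bounds, and stop just before $C_n$ exceeds $y$. Then $Q_n+y-C_n$ is a non-negative supermartingale starting at $y$, and the maximal inequality applies. ∎

We use the lemma with $T=2N$ along powers of two, taking $x$ and $y$ to be powers of $\log N$. By Borel–Cantelli, it gives $Q_n=\tilde O(1)$ when $\Gamma$ grows polynomially and $v_s$ is eventually below a fixed power of $\log s$. The martingale may change with $N$, and $L$ of them may be treated at once.

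**Lemma A.2.** *For given $n$, write $\bar G_s=G_sS_n^{-1/2}$. Put $h_n=\|G_nS_n^{-1/2}\|^2$ and $\kappa_n=\|\Delta G_nS_n^{-1/2}\|^2$. There is a random $\gamma>0$ such that*
$$\sum_{s\le n}\|\bar G_s\|^2=K,\qquad\sum_{s\le n}\|\Delta\bar G_s\|^2=O(n^{-4\gamma}),\qquad\max_{s\le n}\|\bar G_s\|=O(n^{-\gamma}),\tag{6}$$
$$\sum_{s\le n}h_s=O(\log n),\qquad\sum_n\frac{h_n}{\log^2n}<\infty,\qquad\sum_nn^\gamma(\kappa_n+h_n^2)<\infty.\tag{7}$$

**Proof:** Let $x$ be a real sequence vanishing for $s\le0$, and let $h\ge d$. Cover $\{0,\dots,n\}$ by the intervals $[n-(i+1)h,\,n-ih]$. On each, write $x$ as the polynomial of degree below $d$ matching its first $d$ values, plus a remainder $\rho$.

The remainder is a $d$-fold partial sum of $\Delta^dx$. In Euclidean norms on the interval, $\|\rho\|\le Ch^d\|\Delta^dx\|$ and $\|\Delta\rho\|\le Ch^{d-1}\|\Delta^dx\|$. Differencing multiplies the norm of the polynomial by at most $C/h$. Summing over the intervals gives
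$$\|\Delta x\|\le C\big(h^{-1}\|x\|+h^{d-1}\|\Delta^dx\|\big).$$
By (1), every linear combination of the regressors of one equation has $\|\Delta^dx\|\le n^{-\eta/3}\|x\|$. Taking $h=\lceil n^{\eta/(3d)}\rceil$ yields
$$D_n:=\sum_{s\le n}\Delta G_s'\Delta G_s\preceq n^{-4\gamma}S_n$$
for some $\gamma>0$. Together with $\max_sx_s^2\le2\|x\|\|\Delta x\|$, this proves (6).

By (1), $G_n$ grows polynomially. The determinant inequality in the proof of Lemma A.1 then shows that the partial sums of $h_s$ and of $\|\Delta G_sD_s^{-1/2}\|^2$ are $O(\log n)$. Since $\kappa_n\le n^{-4\gamma}\|\Delta G_nD_n^{-1/2}\|^2$ and $h_n=O(n^{-2\gamma})$, summation by parts gives (7). ∎

**Proof of Proposition 4.1:** By (6), the matrices $S_n$, $S_{n-1}$ and $A_n$ are comparable in the positive semidefinite order. Replace $h_n$ and $\kappa_n$ by their maxima over indices within $p+2$ of $n$. This preserves (7) and $h_n=O(n^{-2\gamma})$.

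Call $x_n\ge0$ *log-summable* if $\sum_nx_n\log^An<\infty$ for every $A$. By (7), $\kappa_n$ and every $\tilde o(h_n)$ sequence are log-summable. By Cauchy–Schwarz, so is $(h_nx_n)^{1/2}$ whenever $x_n$ is.

*Step 1: an exact recursion.* Put
$$u_n=-G_{n-1}A_{n-1}^{-1}V_{n-1},\qquad H_n=G_{n-1}A_n^{-1}G_{n-1}',\qquad Q_n=V_n'A_n^{-1}V_n .$$
Both $u_n$ and $H_n$ are predictable. From $A_n^{-1}=A_{n-1}^{-1}-A_n^{-1}G_{n-1}'JG_{n-1}A_{n-1}^{-1}$ we obtain
$$Q_n-Q_{n-1}=-u_n'Ju_n-2u_n'\psi_n+(\psi_n+Ju_n)'H_n(\psi_n+Ju_n),\tag{8}$$
$$u_{n+1}-u_n=-\Delta G_nA_n^{-1}V_n-H_n(\psi_n+Ju_n),$$
$$\log\det A_n-\log\det A_{n-1}=-\log\det(I-H_nJ)=\operatorname{tr}(H_nJ)+O(h_n^2).$$
By (5), (F1) and Lemma A.1, $Q_n=\tilde O(1)$. Therefore
$$|u_n|^2=\tilde O(h_n),\qquad|u_{n+1}-u_n|^2=\tilde O(\kappa_n+h_n^2).$$

Let $\delta_n=\theta-\hat\theta_n$ and $e_n=\tilde W_n-W_n=G_n\delta_{n-1}$. By (4), $|e_n|^2=\tilde O(h_n)$, which gives the stated error bound. Moreover,
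$$e_n-u_n=\Delta G_n\delta_{n-1}+G_{n-1}(\delta_{n-1}+A_{n-1}^{-1}V_{n-1})$$
has squared norm $\tilde O(\kappa_n)+\tilde o(h_n)$. Hence $|e_{n-j}-u_n|^2$ is log-summable for $0\le j\le p$.

*Step 2: the likelihood lost.* Define
$$\lambda_n=\ell(\tilde{\mathbf W}_n)-\ell(\mathbf W_n)+\tfrac12\big(|\xi_n-\mathsf Ce_n/\sigma_n|^2-|\xi_n|^2\big),$$
with $\mathsf C=0$ in the feedback design. We claim that
$$\sum_n\big\{\lambda_n-\psi_n'u_n-\tfrac12u_n'\,\partial\psi(\mathbf W_n)\,u_n\big\}\quad\text{converges.}\tag{9}$$
Expand $\ell$ to second order at $\mathbf W_n$. The remainder is $\tilde O(h_n^{3/2})$, and $|\mathsf Ce_n|^2/\sigma_n^2=\tilde o(h_n)$. By Step 1, replacing each $e_{n-j}$ by $u_n$ in the quadratic term also has a summable effect.

Put $\varsigma_n=\nabla_{w_0}\ell(\mathbf W_n)-\mathsf C'\xi_n/\sigma_n$. The linear terms, minus $\psi_n'u_n$, equal
$$\varsigma_n'(e_n-u_n)+\sum_{j=1}^p\nabla_{w_j}\ell(\mathbf W_n)'(e_{n-j}-u_n)-\xi_n'\mathsf Cu_n/\sigma_n .$$
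The last two terms are martingale differences. For the first we enlarge the filtration.

- In the noisy design, $e_n$ is measurable given $\mathcal F_{n-1}$ and $\Xi_n$. Under this conditioning, $-\varsigma_n$ is the gradient of the log-density of $W_n$, so it has mean zero.
- In the feedback design, $e_{i,n}$ is measurable given $\mathcal F_{n-1}$ and $(W_{j,n})_{j<i}$. Under this conditioning, the $i$-th coordinate of $\varsigma_n$ has mean zero, by integration in that coordinate.

In all cases the conditional variances are summable, by (F1) and Step 1. So (F2) proves (9).

*Step 3: the balance.* We show that
$$\sum_{p<n\le T}\lambda_n+\tfrac12Q_T-\tfrac12\log\det A_T\quad\text{converges as }T\to\infty.\tag{10}$$
By (8) and (9), up to a convergent series this expression equals
$$\tfrac12\sum_{n\le T}u_n'\{\partial\psi(\mathbf W_n)-J\}u_n+\tfrac12\sum_{n\le T}\operatorname{tr}\{H_n(\psi_n\psi_n'-J)\}.$$
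Entry by entry, these sums have the form $\sum c_n\zeta_n$. Here $\zeta_n$ is a centred function of $\mathbf W_n$ with all moments, and $c_n$ is predictable with
$$c_n=\tilde O(h_n),\qquad c_{n+1}-c_n=\tilde O\big(\{h_n(\kappa_n+h_n^2)\}^{1/2}\big).$$
By (7) and Cauchy–Schwarz, $\sum_nn^{\gamma/5}(c_n^2+|c_{n+1}-c_n|)<\infty$.

Following Gordin (1969), let $g_n=\sum_{j\ge1}\mathbb E[\zeta_{n+j}\mid\mathcal F_n]$. By geometric mixing it has all moments, and $\zeta_n+g_n-g_{n-1}$ is a martingale difference. The series $\sum c_n(\zeta_n+g_n-g_{n-1})$ converges by (F1) and (F2). The series $\sum c_n(g_{n-1}-g_n)$ converges by summation by parts, since $|g_n|\le n^{o(1)}$. This proves (10).

*Step 4: change of measure.* Now draw $\theta$ from the standard Gaussian density $\pi$, independently of $(W,\xi)$. Let $p_T$ be the density of $(W_1,\dots,W_T)$, and let $\varphi_n$ be the $N(0,\sigma_n^2I)$ density. The joint density of $\theta$ and the first $T$ observations is
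$$\pi(\theta)\,p_T(W)\prod_{n\le T}\varphi_n(\Xi_n-F_n-\mathsf CW_n),\qquad W_n=Z_n-G_n\theta,$$
where the product is absent in the feedback design. Let $\pi_T$ be the $N(\hat\theta_T,A_T^{-1})$ density, and compare with
$$\pi_T(\theta)\,p_T(\tilde W)\prod_{n\le T}\varphi_n(\Xi_n-F_n-\mathsf C\tilde W_n).$$
The maps $Z\mapsto W$ and $Z\mapsto\tilde W$, for fixed $\Xi$ in the noisy design, are triangular with unit diagonal. They therefore preserve Lebesgue measure. Integrating out $\theta$ first, we see that the second expression is a probability density under which $\tilde W$ has density $p_T$.

Let $\mathcal L_T$ be the ratio of the first density to the second. Up to a finite term not depending on $T$,
$$\log\mathcal L_T=\sum_{p<n\le T}\lambda_n+\tfrac12\delta_T'A_T\delta_T-\tfrac12\log\det A_T .$$
By (4), $\delta_T'A_T\delta_T-Q_T\to0$. So $\mathcal L_T$ converges by (10), and (F3) gives $\mathrm{Law}(\tilde W)\ll P$ under the prior.

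By equivariance, a tail event of $\tilde W$ has the same probability for every $\theta$, and hence the same probability as under the prior. Thus $P$-null tail events are null for every $\theta$. ∎

**Proof of Proposition 4.2:** Write $\mathbf R_s=\mathbf R_s(\theta)=(W_s,\dots,W_{s-\bar p})$, and let $f$ be its density on $\mathbb R^{\bar q}$, where $\bar q=q(\bar p+1)$. Take $N$ so large that $\bar p\ge p$. Note that $b=\tilde o(1)$, while $L$, $1/b$ and $\nu$ are $n^{o(1)}$.

*Step 1: lagged instruments.* Split the times into residue classes modulo $L$. Within each class, successive applications of the coupling lemma of Berbee (1979) give variables $\mathbf R_s^*\sim f$, independent of $\mathcal F_{s-L}$ and of their predecessors. The probability that $\mathbf R_s^*\ne\mathbf R_s$ is at most the mixing coefficient at lag $L-\bar p$. By Borel–Cantelli, for large $N$ the two sequences agree at all $s<2N$.

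Let $\phi$ be an $\mathcal F_\nu$-measurable function with $\int\phi f=0$. Apply Lemma A.1 in each class to $\phi(\mathbf R_s^*)/\|\phi\|_{L^2(f)}$. This gives
$$\sum_{2\nu\le s\le n}\bar G_{s-L}'\phi(\mathbf R_s)=\tilde O(\|\phi\|_{L^2(f)}).\tag{11}$$
For non-random $\phi$ the sum may run over all $s\le n$. Take $\phi=w_0$, and note that $\sum\bar G_{s-L}'\bar G_s\to I$ by (6). Then
$$t_n:=S_n^{1/2}(\theta-\bar\theta_n)=\tilde O(1).\tag{12}$$
This step uses only that the regressors are adapted and satisfy (1).

*Step 2: the estimate of $\psi$.* The density $f$ is a mixture of products of $\bar p+1$ transition densities. Its weak derivatives therefore exist to second order. The ratios $\nabla f/f$ and $\nabla^2f/f$ are conditional expectations of quantities bounded by $C(1+\sum_{j=0}^{\bar p}M_{s-j})^2$, so each of their moments is $\tilde O(1)$. The same holds for $f_-=\int f\,dw_0$. Since $f=e^{-\ell}f_-$, we have $\psi=\partial\log f_--\partial\log f$.

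The logistic kernel $\mathsf k_b$ satisfies $\|\nabla^j\mathsf k_b\|\le\tilde O(b^{-j})\mathsf k_b$. Hence the derivatives of $\log\hat f$ and $\log\hat f_-$ of order $j\le3$ are uniformly $\tilde O(b^{-j})$. We claim that
$$\|\hat f-f\|_1=\tilde O(b^2),\qquad\|\nabla\hat f-\nabla f\|_1=\tilde O(b).\tag{13}$$
There are three errors.

- *Bias.* The bias of $\mathsf k_b*f$ has the orders in (13), by the bound on $\nabla^2f$. Symmetrisation adds none, since $f$ is even.
- *Residuals.* By (6) and (12), using $\bar\theta_\nu$ for $\theta$ moves each point by $\tilde O(\nu^{-\gamma})$. This changes both norms by $\tilde O(b^{-2}\nu^{-\gamma})=o(b^2)$.
- *Fluctuation.* With the true points, mixing bounds the pointwise standard deviation of the estimate and its gradient by $\tilde O(b^{-\bar q-1}\nu^{-1/2})$. Integrate over $[-R,R]^{\bar q}$ with $R=\nu^{1/(4\bar q)}$. Outside this cube, Chebyshev's inequality bounds the expected integral by $\tilde O(b^{-1}R^{-2})$. Both contributions are $o(b^3)$, since $\bar q^2\log(1/b)=o(\log\nu)$. As $\sum_Nb<\infty$, Markov's inequality and Borel–Cantelli give $O(b^2)$.

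This proves (13). The identity
$$f(\nabla\log\hat f-\nabla\log f)=(f-\hat f)\nabla\log\hat f+\nabla\hat f-\nabla f$$
shows that $\nabla\log\hat f$ has $L^1(f)$ error $\tilde O(b)$. The same holds for the marginal. The function $\tau$ is $1$-Lipschitz and bounded by $b^{-1/2}$, and $|\tau(x)-x|\le b|x|^3$. Consequently,
$$\|\hat\psi-\psi\|_{L^2(f)}=\tilde O(b^{1/4})=\tilde o(1),\qquad\hat J=J+\tilde o(1).$$
Integration by parts and (5) give
$$\int(\partial\hat\psi)f=-\int\hat\psi\,(\partial\log f)'f=\int\psi\,(\psi-\partial\log f_-)'f+\tilde o(1)=J+\tilde o(1).$$
Finally, $\hat\psi$ is odd and $f$ is even, so $\int\hat\psi f=0$ exactly.

*Step 3: the correction.* Sums now run over $2\nu\le s\le n$. The first two derivatives of $\hat\psi$ are bounded by $n^{o(1)}$. Taylor's formula, (6) and (12) give
$$\sum\bar G_{s-L}'\hat\psi(\mathbf R_s(\bar\theta_n))=\sum\bar G_{s-L}'\hat\psi(\mathbf R_s)+\Big\{\sum\bar G_{s-L}'\,\partial\hat\psi(\mathbf R_s)\,\bar G_{s-L}\Big\}t_n+\tilde o(1).$$

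The first sum on the right is $S_n^{-1/2}V_n+\tilde o(1)$. To see this, replace $\hat\psi$ by $\psi$ using (11), and restore the terms $s<2\nu$ at a cost $\tilde O(\nu n^{-\gamma})$. Then replace $G_{s-L}$ by $G_{s-1}$, using Lemma A.1 with $\Gamma_s=G_{s-1}-G_{s-L}$. Here $B_n\preceq I+L^2D_n\preceq\tilde o(1)S_n$.

The matrix in braces is $\bar A+\tilde o(1)$, where $\bar A=S_n^{-1/2}A_nS_n^{-1/2}$. To see this, cut time into blocks of length $\nu$. By (6), freezing $\bar G_{s-L}$ within each block and discarding the last incomplete block costs at most $n^{-2\gamma+o(1)}$. Now apply Hoeffding's inequality to the coupled variables in each residue class, given $\mathcal F_\nu$. Except with probability $N\exp(-\nu^{1/3-o(1)})$, all block averages of $\partial\hat\psi(\mathbf R_s^*)$ are within $\nu^{-1/3}$ of $\int(\partial\hat\psi)f$. These probabilities are summable, so Step 2 and (6) give the claim.

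Also $\sum_{s\le n}\bar G_s'\hat J\bar G_s=\bar A+\tilde o(1)$, and both $\bar A$ and $\bar A^{-1}$ are bounded. Therefore
$$S_n^{1/2}(\hat\theta_n-\theta)=-t_n+\bar A^{-1}\big(S_n^{-1/2}V_n+\bar At_n\big)+\tilde o(1),$$
which is (4).

*Step 4: equivariance.* Changing $\theta$ replaces $G_s$ by $G_s\Omega$ for a constant invertible $\Omega$. Once the estimates are defined, $\bar\theta_n-\theta$ is multiplied by $\Omega^{-1}$. The residuals, $\hat\psi$ and $\hat J$ are thus unchanged. Hence $\hat\theta_n-\theta$ is also multiplied by $\Omega^{-1}$, and the scores are unchanged. ∎

**Proof of Theorem 3.1:** Condition on $F$. The unconditional statement follows by integrating the probabilities of tail events.

*Step 1: selection.* If the rows of $\Lambda_N$ indexed by $\mathcal I$ are linearly independent, then $X_{\mathcal I}$ is eventually trending, by (1). Otherwise some non-zero combination of $X_{\mathcal I}$ has sum of squares $O(n)$, and the family is eventually not trending. The selected set therefore settles at the first $\mathcal I$ for which these rows form an invertible matrix. The cases $r=0$ and $r=m$ are now immediate.

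In the other cases, fix this $\mathcal I$. After invertible linear changes of $W$ and of $F$,
$$X_{\mathcal I,n}=F_n+\mathsf CW_n,\qquad Y_n=\Theta X_{\mathcal I,n}+W_n .$$
Define $\beta$ by $\beta'x=x_{\mathcal I^c}-\Theta x_{\mathcal I}$, so that $\beta'X_n=W_n$. Both $X_{\mathcal I}$ and $\Xi$ satisfy (1), after decreasing $\eta$. By (12), $\bar\Theta_n-\Theta=\tilde O(n^{-(1+\eta)/2})$. In either branch of Step 2 of Algorithm 2, the error $E_n=\Theta-\check\Theta_n$ is thus $O(n^{-1/2}\sigma_n^{-2})$. Hence $\sigma_n^2\|E_{n-1}\|^2$ is log-summable.

*Step 2: reduction to the noisy design.* Put
$$W_n^\sharp=W_n-\sigma_nE_{n-1}\xi_n,\qquad\xi_n^\sharp=(I+\mathsf CE_{n-1})\xi_n .$$
Then, exactly,
$$Z_n=\Theta\Xi_n+W_n^\sharp,\qquad\Xi_n=F_n+\mathsf CW_n^\sharp+\sigma_n\xi_n^\sharp .$$
We show that the law of $(W^\sharp,\xi^\sharp)$ is absolutely continuous with respect to that of $(W,\xi)$.

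First, by induction, $\check\Theta_n$ charges no Lebesgue-null set. Suppose this holds before time $n$. The polynomial $\det\{I+\mathsf C(\Theta-\cdot)\}$ is non-zero, so $I+\mathsf CE_s$ is almost surely invertible for $s<n$. Thus $(Z_s,\Xi_s)_{s\le n}$ has a density. Where defined, $\hat\Theta_n$ is translated by $\vartheta$ when $Z$ is translated by $\vartheta\Xi$. By Fubini's theorem it charges no null set, and the other branch contains $\Upsilon_n$. This completes the induction and also proves Remark 2.

Given $\Upsilon$, the map $(W,\xi)\mapsto(W^\sharp,\xi^\sharp)$ is therefore triangular in time, with invertible linear diagonal blocks. Up to a finite initial term, the log-likelihood ratio of the two laws at the realised point is
$$\sum_{n\le T}\Big\{\ell(\mathbf W_n^\sharp)-\ell(\mathbf W_n)+\tfrac12(|\xi_n^\sharp|^2-|\xi_n|^2)-\log|\det(I+\mathsf CE_{n-1})|\Big\}.$$
The first-order terms are
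$$\nabla\ell(\mathbf W_n)'(\mathbf W_n^\sharp-\mathbf W_n)\qquad\text{and}\qquad\xi_n'\mathsf CE_{n-1}\xi_n-\operatorname{tr}(\mathsf CE_{n-1}).$$
They are martingale differences, by (5) and the independence of $\xi_n$. Their conditional variances and the remainders are summable, by (F1) and Step 1. The ratio converges by (F2), and (F3) gives absolute continuity.

*Step 3: conclusion.* Propositions 4.1 and 4.2 now transfer to $(Z,\Xi)$. The sequence $Z_n-\hat\Theta_{n-1}\Xi_n$ is faithful to $W$. Its cumulative squared distance from $W^\sharp$, and hence from $W$, is $\tilde O(1)$. Moreover $\hat\Theta_n-\Theta=\tilde O(n^{-(1+\eta)/2})$, so eventually $\check\Theta_n=\hat\Theta_n$. From then on the artificial noise cancels:
$$Z_n-\hat\Theta_{n-1}\Xi_n=Y_n-\check\Theta_{n-1}X_{\mathcal I,n}=\hat\beta_{n-1}'X_n .$$
All three assertions follow. ∎

**Proof of Proposition 5.1:** We use a block small-ball argument, as in Simchowitz et al. (2018). Fix a unit vector $v$, and let $h=\lfloor\sqrt n\rfloor$ and $s>h$. The variable $x=\sum_{j<h}v'\Psi_j\epsilon_{s-j}$ is symmetric and independent of the innovations up to time $s-h$. Khintchine's and Jensen's inequalities give
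$$\mathbb E|x|\ge c\Big\{\sum_j(\mathbb E|v'\Psi_j\epsilon_1|)^2\Big\}^{1/2}\ge c'(\mathbb Ex^2)^{1/2}.$$
By the Paley–Zygmund inequality and symmetry, $|v'F_s|^2\ge c_1h^\alpha$ with conditional probability at least $c_1>0$.

Azuma's inequality in each residue class modulo $h$ gives $\sum_{s\le n}|v'F_s|^2\ge c_2nh^\alpha$, except with probability $he^{-c_2\sqrt n}$. Since $F$ grows polynomially, a net of polynomially many unit vectors suffices to bound the smallest eigenvalue. Borel–Cantelli completes the proof. ∎

**Proof of Theorem 3.2:** *Step 1: representation.* Form (2) is the triangular form of Stock and Watson (1993); we derive it for completeness. Identify $\Delta$ with $1-z$. Let $\mathcal R$ be the ring of rational functions without a pole at $1$, and let $\mathcal M$ be the $\mathcal R$-module generated by the rows of $\Pi$. A polynomial combination $a(\mathsf B)X$ is stationary exactly when $a\in\mathcal M$.

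Perform Gaussian elimination on $\Pi$ over $\mathcal R$, always pivoting on a remaining entry with a zero of least order at $1$. Each pivot can be normalised to $\Delta^{d_i}$, and it divides its own row and all later rows. Reduce the other entries of each row modulo the later pivots. The resulting matrix $\mathsf H$ has the rows in (2), generates $\mathcal M$, and has determinant $\Delta^{\sum d_i}$.

The matrix $\Phi=\Pi\mathsf H^{-1}$ has no finite pole, so it is a polynomial. Its determinant has no zero in the closed unit disc. Thus $\Phi(\mathsf B)W_n=\epsilon_n$ is a stable autoregression.

No non-zero row $a$ with $\deg a_j<d_j$ for all $j$ lies in $\mathcal M$. Indeed, write $a=c\mathsf H$ and choose $i$ with $c_i\ne0$ and $d_i$ minimal. Then $a_i=c_i\Delta^{d_i}$, which is impossible. For $v\in\mathcal H^S$, apply this to $a=v'-\sum_{i:d_i=0}v_i\mathsf H_i$, where $\mathsf H_i$ is the $i$-th row. This gives the stated formula for $v'X_n$.

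*Step 2: selection.* The impulse response of $a(\mathsf B)X$ is a polynomial in the lag plus a geometrically decaying term. The polynomial vanishes exactly when $a\in\mathcal M$. If a finite family has no non-zero combination in $\mathcal M$, Proposition 5.1 applies with $\alpha=1$. Sufficiently high differences are stationary, so the family satisfies (1) and is eventually trending. Otherwise its Gram matrix has an eigenvalue $O(n)$.

Each vector $(d_i)$ is therefore eventually always admissible or eventually never admissible. The vector of Step 1 is of the first kind. Any vector of that kind yields a matrix $\mathsf H$ of the form (2) with rows in $\mathcal M$. So $\sum d_i$ is at least the order of the zero of $\det\Pi$ at $1$, with equality exactly when $\mathsf H$ generates $\mathcal M$. Only finitely many vectors have at most this sum. The selection thus settles at a non-random vector to which Step 1 applies.

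*Step 3: the design.* Order the coordinates so that $d_1\ge\dots\ge d_m$. Then $x_i=(\Delta^{-a}Z_j:1\le a\le d_j-d_i)$, which has the required dependence on $Z$. Applying $\Delta^{-a}$ to row $j$ of (2) shows that
$$(\Delta^{-a}W_j:1\le a\le d_j-d_i)$$
is a constant unit-triangular transform of $x_i$. This is the feedback design.

The stationary version of $W$ is symmetric, square integrable and geometrically $\beta$-mixing (Mokkadem, 1988). Let $g$ be the density of $\epsilon_n$, and let $C$ bound the Hessian of $\log g$. Then, for every $a$,
$$1=\int g(x+a)\,dx\ge\mathbb E\exp\{a'\nabla\log g(\epsilon_1)-C|a|^2/2\}.$$
So $\nabla\log g(\epsilon_1)$ is sub-Gaussian, and Assumption 1 holds.

The stationary law and the law started from zero have the same transitions and positive initial densities, so they are equivalent. Propositions 4.1 and 4.2 complete the proof. ∎

**Proof of Proposition 5.2:** Put $S_n=\sum_{s\le n}F_sF_s'$, $B_n=I+S_n$ and $h_n=F_n'B_n^{-1}F_n$. Let $\omega_T=\sum_{n\le T}h_n$. It diverges, because $h_n\to0$ and $\det B_T\to\infty$. For a centred square-integrable function $\phi$, define
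$$a_n^\phi=F_n'B_{n-1}^{-1}\sum_{s<n}F_s\phi(W_s).$$
Apply (8) with $J=1$, with $F_n'$ for $G_{n-1}$, and with $\phi(W_n)$ for $\psi_n$. Then $u_n=-a_n^\phi$, $\mathbb EQ_T=O(1)$ and $\mathbb E(a_n^\phi)^2=O(h_n)$. The martingale term is $O_p(\omega_T^{1/2})$. The weak law for weighted sums gives $\omega_T^{-1}\sum_{n\le T}(a_n^\phi)^2\to\mathbb E\phi(W_1)^2$ in probability. By polarisation, with $w$ denoting the identity function,
$$\omega_T^{-1}\sum_{n\le T}a_n^\phi a_n^w\to\mathbb E[W_1\phi(W_1)]\quad\text{in probability.}\tag{14}$$

The eigenvector is proportional to $\beta-\beta_\perp\vartheta_n$, where $\vartheta_n=(S_n-\lambda I)^{-1}\sum_{s\le n}F_sW_s$ and the eigenvalue $\lambda$ is $O(n)$. By (1) and Lemma A.1, the score is
$$\tilde W_n=W_n+e_n+\rho_n,\qquad e_n=-F_n'\vartheta_{n-1}=-a_n^w+\tilde o(h_n^{1/2}).$$
The normalisation error satisfies $|\rho_n|\le|\vartheta_{n-1}|^2|W_n+e_n|$, which is summable.

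Since $W_1$ is not Gaussian, the functions $1$, $w$ and $\ell'$ are linearly independent. There is thus a smooth compactly supported $\chi$ with $\mathbb E\chi(W_1)=\mathbb E\chi'(W_1)=0$ and $\mathbb E[W_1\chi(W_1)]=1$. Fix $n_0$ and put
$$a_n=F_n'B_{n-1}^{-1}\sum_{n_0\le s<n}F_s\chi(\tilde W_s),\qquad U_T=\omega_T^{-1}\sum_{n_0\le n\le T}a_n\tilde W_n .$$
The statistic $U_T$ depends only on the scores from time $n_0$. If these had law $P$, then $\mathbb EU_T^2=O(1/\omega_T)$.

For the actual scores, $\chi(\tilde W_s)=\chi(W_s)+\chi'(W_s)e_s+O(e_s^2+|\rho_s|)$. Use (6) for the remainder, and Lemma A.1 with $\Gamma_s=e_sF_s'$ for the middle term. As $\sum_{s\le n}e_s^2=\tilde O(1)$, this gives $a_n=a_n^\chi+\tilde o(h_n^{1/2})$. The martingale $\sum a_nW_n$ is $o_p(\omega_T)$, so $U_T\to-1$ in probability by (14). The two laws are therefore mutually singular. ∎

**Proof of Proposition 5.3:** Let $f$ be the Student $t_3$ density, $\psi=-f'/f$ and $J=\int\psi^2f$. As $\psi$ is not affine, there is a smooth compactly supported $g$ with
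$$\int gf=\int wgf=0,\qquad\int g^2f=1,\qquad c:=\int g\psi f\ne0 .$$
Let $P_t$ be i.i.d. with density $f(1+tg)$, for $t$ in a small interval around zero.

Suppose that a faithful sequence exists, and put $\hat t_T=T^{-1}\sum_{n\le T}g(\tilde W_n)$. By the coupling in Section 3, $\sqrt T(\hat t_T-t)$ converges in law to $N(0,v_t)$ at every $(\theta,t)$, and $v_t\to1$ as $t\to0$. We show that this is impossible by the argument of Bahadur (1964).

Consider the alternative $(\theta+aT^{-3/2},\,t+T^{-1/2})$, with $a=-3c/(2J)$. A second-order expansion shows that its log-likelihood ratio against $(\theta,t)$ converges in law to $N(-I_t/2,I_t)$. Here $I_t$ is continuous in $t$, and
$$I_0=\int_0^1\!\!\int(g+ax\psi)^2f\,dw\,dx=1-\frac{3c^2}{4J}<1 .$$
The event $\{\hat t_T>t+T^{-1/2}\}$ has limiting probability $\mathcal N(-v_t^{-1/2})$ at $(\theta,t)$, where $\mathcal N$ is the standard normal distribution function. By the Neyman–Pearson lemma, its probability under the alternative has upper limit at most $\mathcal N(I_t^{1/2}-v_t^{-1/2})$. This is below $1/2$ for all small $|t|$.

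On the other hand, the function $(\theta,t)\mapsto\mathbb P_{\theta,t}(\hat t_T>t)-1/2$ tends to zero pointwise, and hence locally in $L^1$. So does its translate by $(aT^{-3/2},T^{-1/2})$. Along a subsequence, the probability under the alternative therefore tends to $1/2$ for almost every $(\theta,t)$. This is a contradiction. ∎
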